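# A Square-Root Law for Cross-Layer Information in Ad Hoc Wireless Networks with Reciprocal Links

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how much the routing layer of an n-node wireless network must learn about the traffic in order to compete with a jointly optimal cross-layer design. Scheduling is ideal, the route of a flow may depend on the traffic at its own two endpoints, and at most T nodes broadcast a report of their traffic. For every network with reciprocal links, under any interference model and any fading statistics, we show that routing can come within a factor $O(\sqrt{n/(T+1)}\log^2 n)$ of the whole capacity region. Up to logarithmic factors this is the best possible, even under primary interference with unit rates. The same law holds with bits in place of reports if each node has a bounded number of flows. It also holds in bits for arbitrary traffic, with no endpoint knowledge, under primary interference with comparable link rates.**

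**Reciprocity is the source of the square root: with one-way links the worst-case factor is $n/T$, up to logarithms. We also show that, under primary interference and for a given maximum degree, i.i.d. fading divides the worst-case loss of fixed routing by the multi-user diversity gain, up to a factor $O(\log n)$.**

## I. Introduction

We consider the interface between routing and the other layers of a multi-hop wireless network. In a strictly layered network, routes are computed from the topology and ignore the traffic. Chen, Low, Chiang and Doyle [6] argued that this wastes spectrum. Through dual decomposition they derived a joint design of congestion control, routing and scheduling that approaches the optimum, with fixed or time-varying channels. In that design every node maintains and advertises congestion prices.

These two architectures are the ends of a range. One gives the routing layer no information about the traffic, and the other collects information from all n nodes. The aim in [6] was to gain efficiency while keeping the layers separate, so it is natural to ask what each unit of information across the interface is worth.

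We answer this question in the worst case, up to logarithmic factors. We say that a routing scheme has *loss* α if it carries $x/\alpha$ whenever the joint design can carry the traffic x. The endpoints of a flow know their own traffic, T nodes broadcast theirs, and scheduling is ideal. For networks with reciprocal links and $0\le T\le n$, the best loss that can be guaranteed lies between
$$\Omega\left(\sqrt{\frac{n}{1+T\log n}}\right)\quad\text{and}\quad O\left(\sqrt{\frac{n}{1+T}}\,\log^2 n\right).$$
Thus a loss of α costs about $n/\alpha^2$ reports. A constant loss requires $\Omega(n)$ bits on some networks, so the network-wide signalling of the joint design cannot be avoided in general.

The upper bound uses only that the link-layer rate region is convex and closed downward. It therefore covers arbitrary conflict graphs, arbitrary link rates and correlated fading, including models in which scheduling is NP-hard.

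The proof has two steps. First, reciprocity allows a fixed system of hubs to serve all but K nodes with loss $O((n/K)\log^2 n)$, and each node can tell from its own traffic whether it is one of the exceptions. Second, a random fraction p of the exceptional nodes can coordinate all of them with loss $O(p^{-1}\log^2 n)$. Each exceptional node averages the routes it would be given if only it and a subset of the reporting nodes were present. Balancing the two steps gives the square root.

## II. Related work

Back-pressure routing and scheduling were introduced in [19] and extended to time-varying channels in [16]. Congestion control was added in [6], [15] and other papers; see [7] for a survey. In [14] the authors caution that interactions between layers have an architectural cost. We measure one such cost.

Routing with no traffic information is known as oblivious routing, and routing through intermediate hubs goes back to [21]. With undirected link capacities the loss is $O(\log n)$ [18], and $\ell_p$ objectives are treated in [11]. Wireless constraints behave differently. With node capacities, which approximate primary interference, [12] gives an $\Omega(\sqrt n)$ lower bound and an $O(\sqrt k\log n)$ upper bound for k commodities, which is $O(n\log n)$ for all pairs. With directed links the loss can be $\Omega(n)$ [10]. Semi-oblivious routing [22] restricts the number of paths but sets their rates with full knowledge of the traffic. Our model restricts that knowledge. Even at T = 0 it is more permissive than oblivious routing, because endpoints know their own traffic. Theorem 8 dispenses with this assumption.

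A broadcast message that agents combine with their private data is the model of coordination complexity [8], where upper bounds come from broadcasting one price per constraint. A quadratic dependence of communication on the approximation factor also appears for distributed matching [13]. We know of no earlier trade-off between traffic information and throughput for multi-hop routing under interference.

Several of our tools are borrowed. The hub sets are those of Thorup and Zwick [20], and the passage from distances to congestion by duality follows Räcke [18]. The lower bounds use independent copies of a variant of the two-choice example in [2], [12]. Averaging over subsamples resembles bagging [4]. Our analysis of it truncates a Fourier expansion at logarithmic degree and applies an inequality for polynomials, in the manner of Pisier's bound on K-convexity [17]. Theorem 8 uses exponential prices [1] on sampled requests [9], with online-to-batch averaging [5].

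## III. Model

Consider a connected network with a set N of $n\ge2$ nodes and a set L of links, with at most one link between two nodes. Links are *reciprocal*: the link layer constrains only the total rate $f_l$ sent over link l in its two directions.

### A. Schedulability and Rate Constraint

The feasible rate region is a compact convex set $\Pi\subset\mathbb R_+^L$ that contains a strictly positive vector. It is closed downward, meaning that $0\le f'\le f\in\Pi$ implies $f'\in\Pi$. For example, given link rates and a conflict graph, Π is the convex hull of the rate vectors of independent sets. Under *primary interference*, two links conflict when they share a node. Define
$$\|f\|=\min\{\alpha\ge0:\ |f|\in\alpha\Pi\},$$
where the absolute value is taken in each coordinate. This is a norm on $\mathbb R^L$, and it is monotone on $\mathbb R^L_+$. By convex duality,
$$\|f\|=\max_{y\in Y}\,y\cdot f\quad(f\ge0),\qquad Y=\{y\ge0:\ y\cdot f'\le1\text{ for all }f'\in\Pi\},\tag{1}$$
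and Y is compact and convex.

A traffic vector $x=\{x_{st}\}$ gives a rate to each ordered pair of distinct nodes. A pair with positive rate is a *flow*. A *route* for (s,t) is a probability distribution over paths from s to t. If $F_{st}(l)$ is the probability that the route uses link l, the resulting *load* is $f=\sum x_{st}F_{st}$.

The capacity region Λ is the set of x for which some routes give a load in Π. It is compact, convex and closed downward, and it is the set over which the joint design of [6] maximizes utility.

Approximate reciprocity is enough for our upper bounds. Suppose that $\Pi'$ is a rate region on directed links, and that reversing every link maps $\Pi'$ into $\chi\Pi'$. Let Π consist of the vectors that are feasible in both directions at once. Adding a vector of $\Pi'$ to its reversal shows that working with Π costs a factor of at most $1+\chi$.

### B. Problem Formulation

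The *local traffic* of node u is the list of flows that start or end at u, with their rates. A *report* consists of the name of a node and its local traffic.

*Definition 1:* A routing scheme for a given network assigns a message to each $x\in\Lambda$. It chooses the route of each flow as a function of the message and the local traffic of the two endpoints. It has *loss* α if the load satisfies $\|f\|\le\alpha$ for all $x\in\Lambda$. It is

- a *T-report scheme* if each message is a list of at most T reports;
- a *b-bit scheme* if there are at most $2^b$ messages;
- a *table scheme* if the routes depend on the message alone.

The loss also bounds utility. If $x^*$ maximizes $\sum U_{st}(x_{st})$ over Λ, the routes chosen for $x^*$ support $x^*/\alpha$. Optimal congestion control and scheduling on these routes then attain at least $\sum U_{st}(x^*_{st}/\alpha)$.

All implied constants below are absolute.

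## IV. Routing with few reports

### A. The Algorithm

The first step isolates the nodes whose traffic needs coordination. The following theorem is proved in the Appendix.

*Theorem 2:* For every network with reciprocal links and every $K>0$, there is a rule that marks a node as a function of its local traffic. There is also a rule that routes each flow between two unmarked nodes as a function of their local traffic. For every $x\in\Lambda$, at most K nodes are marked, and the flows between unmarked nodes produce a load of norm $O((n/K)\log^2 n)$.

For the remaining flows, fix any *solver*: a function that assigns to each vector of Λ routes whose load lies in Π. For $S\subseteq N$, let $x^S$ consist of the flows of x that have an endpoint in S. This vector lies in Λ and is determined by the local traffic of the nodes in S.

**Algorithm 1: Routing from Sampled Reports**

Set $K=\sqrt{n(T+1)}$ and $p=T/(4K)$.

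1) Each node applies the marking rule of Theorem 2. Flows between unmarked nodes use the routes of that theorem.

2) Each marked node broadcasts its report independently with probability p. Let R be the set of nodes that report.

3) A node $u\in R$ proposes, for each of its flows, the route that the solver assigns on input $x^R$.

4) A marked node $u\notin R$ runs the solver on $x^{S\cup\{u\}}$ for every $S\subseteq R$. For each of its flows it proposes the average of these $2^{|R|}$ routes.

5) A flow with a marked source uses the proposal of its source. Any other flow with a marked destination uses the proposal of its destination.

### B. Performance Analysis

The nodes in step 4 do not know one another's traffic, and the solver may react discontinuously when a node is added. So it is not evident that their proposals are compatible. The next theorem, proved in the Appendix, shows that averaging makes them so. It does not use reciprocity.

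*Theorem 3:* Let M be a finite nonempty set. Suppose that for all $u\in S\subseteq M$ we are given $X_u(S)\in\mathbb R^L_+$ such that
$$\Big\|\sum_{u\in S}X_u(S)\Big\|\le1\qquad\text{for every }S\subseteq M.\tag{2}$$
Let R contain each element of M independently with probability $p\in(0,1]$, and put
$$v_u=\begin{cases}X_u(R)&u\in R,\\ 2^{-|R|}\sum_{S\subseteq R}X_u(S\cup\{u\})&u\notin R.\end{cases}$$
Then, with $D=\lceil2\log_2(3|M||L|)\rceil$,
$$E\Big\|\sum_{u\in M}v_u\Big\|\le\frac{8(D+1)^2}{p}.$$

The bound does not involve the number of facets of Π, which may be exponential. We now obtain the main result.

*Theorem 4:* Every n-node network with reciprocal links has, for each integer $0\le T\le n$, a T-report scheme with loss
$$O\left(\sqrt{\frac n{T+1}}\,\log^2n\right).\tag{3}$$
For each $x\in\Lambda$, Algorithm 1 meets this bound with at most T reports with probability at least 1/2.

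*Proof:* By Theorem 2, the load from step 1 satisfies (3). Let M be the set of marked nodes. Then $|M|\le K$, and we may assume that M is nonempty. If T = 0, each marked node proposes a load of norm at most 1, so the total is at most $K=\sqrt n$.

Let $T\ge1$. Define $X_u(S)$ to be half the load of the flows at u under the solver's routes for $x^S$. Each flow has two endpoints, so (2) holds. The load from step 5 is at most $2\sum_uv_u$. Since $|M||L|\le n^3$, Theorem 3 bounds its expected norm by $O((K/T)\log^2n)$, which is of order (3).

The norm exceeds four times this bound with probability at most 1/4. Also $E|R|\le T/4$, so $|R|>T$ with probability at most 1/4. This proves the second statement. Choosing one successful R for each x proves the first. ■

A report is long if its node has many flows. Otherwise the result can be stated in bits.

*Corollary 5:* Consider a network with reciprocal links, and restrict the traffic to at most σ flows per node. For $1\le b\le n$ there is a b-bit scheme with loss $O(\sqrt{\sigma n/b}\,\log^{5/2}n)$.

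*Proof:* Let $\lambda_{st}$ be the largest feasible rate of (s,t) alone. By convexity, $\{\lambda_{st}/n^2\}\in\Lambda$. Round each $x_{st}$ up to a multiple of $\lambda_{st}/n^2$ and call the result $\hat x$. Then $\hat x/2\in\Lambda$, and $\hat x$ has the same flows as x. Use the routes that Theorem 4 gives for $\hat x/2$, which at most doubles the loss. A report now takes $O(\sigma\log n)$ bits. Take T as large as b permits. ■

### C. A Matching Lower Bound

*Theorem 6:* For all $n\ge2$ and $b\ge0$, there is an n-node network with reciprocal unit-rate links and primary interference on which every b-bit scheme has loss at least
$$\frac14\left\lfloor\sqrt{\frac n{8(b+1)}}\right\rfloor.$$
This holds even for traffic with at most one flow per node. Similarly, for every T there is such a network on which every T-report scheme has loss $\Omega(\sqrt{n/(1+T\log n)})$.

The construction is given in Section VII. The message may be an arbitrary function of the traffic, so the bound covers prices as well as reports.

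### D. Implementation Issues

*What is counted:* We count the information that is broadcast to the routing layer. The exchange between the two endpoints of a flow is not counted, and neither is the signalling inside the scheduler. A scheduler that guarantees only $\frac12\Pi$, such as the distributed one in [6], doubles the loss.

*Choice of reporters:* Each node decides alone whether to report. No node needs a global view of the traffic.

*Computation:* Theorem 4 bounds information and makes no claim about running time. The rules of Theorem 2 come from a minimax argument and are fixed once for the network. Step 4 calls the solver many times. The scheme of Subsection VI-A needs only shortest-path computations once the message is received.

## V. Networks with time-varying channels

### A. General Fading

Let the channel state h take finitely many values with distribution q, and let $\Pi(h)$ be the rate region in state h. The reference system of [6] uses the mean region
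$$\overline\Pi=\sum_hq(h)\Pi(h).$$
After links that are never usable are discarded, this region meets the assumptions of Section III. Hence Theorem 4 and Corollary 5 hold unchanged for reciprocal links. The state may be correlated across links, and it may determine the conflict graph, as it does when nodes move. The scheme depends on $\overline\Pi$ but not on the current state.

### B. Channel Variation in Place of Information

It was observed in [6] that channel variation can reduce the damage done by a suboptimal layer, in that case the scheduler. We can quantify the effect when the suboptimal layer is routing.

Suppose that the link rates are i.i.d. across links, with finite support and positive mean. Let $\mu_i$ be the expected maximum of i such rates. For a degree bound Δ, the multi-user diversity gain is $\gamma=\mu_\Delta/\mu_1$.

*Theorem 7:* Consider reciprocal links, primary interference, i.i.d. link rates and maximum degree at most Δ.

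(a) Every such network has a single routing table with loss $O((\Delta/\gamma)\log n)$.

(b) If $\Delta\ge4$ and $n\ge2(b+1)\Delta^2$, there is such a network on which every b-bit scheme has loss at least $\lfloor\Delta/2\rfloor/(4\gamma)$.

*Proof:* Activate a link when its rate is larger than that of every adjacent link, breaking ties by a random order of the links. A link with $i-1$ adjacent links obtains mean rate $\mu_i/i$ by symmetry. The sequence $\mu_i$ is concave with $\mu_0=0$, and $i\le2\Delta$. This rate is therefore at least $\mu_\Delta/(2\Delta)$, and
$$[0,\mu_\Delta/(2\Delta)]^L\subseteq\overline\Pi\subseteq[0,\mu_1]^L.$$
Räcke's theorem [18] states that an undirected graph with link capacities has fixed routes that carry all feasible traffic within $O(\log n)$ times the capacities. Applying it with capacities $\mu_1$ proves (a). Part (b) is proved in Section VII. ■

For fixed channels, $\Delta/\gamma=\Delta$. For links that are on with probability a and off otherwise, $\Delta/\gamma=\Theta(\max\{1,a\Delta\})$. When γ is only logarithmic, the gain lies within the gap between (a) and (b).

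## VI. Extensions and variations

### A. Tables for Arbitrary Traffic

In the basic model of [6], with comparable link rates, neither endpoint knowledge nor a bound on the number of flows is needed.

*Theorem 8:* Consider reciprocal links, primary interference and fixed link rates that are within a factor χ of one another. For $1\le b\le n$ there is a b-bit table scheme, valid for all $x\in\Lambda$, with loss $O(\chi\sqrt{n/b}\,\log^2n)$.

In other words, $2^b$ routing tables chosen in advance cover the capacity region up to this factor. By Theorem 6 the dependence on $n/b$ is tight up to logarithms. The message names a few sampled flows, from which every node computes the same sequence of prices. The proof is in the Appendix.

### B. One-Way Links

Now let the links be directed, let Π be any region on directed links with the properties of Section III, and let routes use directed paths.

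*Theorem 9:* Every n-node network with one-way links has, for $1\le T\le n$, a T-report scheme with loss $O((n/T)\log^2n)$. For every b there is such a network, defined by a conflict graph and unit rates, on which every b-bit scheme has loss $\Omega(n/(b+1))$, even with at most one flow per node. For T-report schemes the corresponding lower bound is $\Omega(n/(T\log n))$.

For the upper bound, mark every node and repeat the proof of Theorem 4 with $K=n$. The lower bounds are proved in the next section.

## VII. Worst-case examples

The lower bounds share one counting argument. A *cell* has $d^2$ potential flows (i,j), arranged in a $d\times d$ array. It also has resources $A_1,\dots,A_d$ and $B_1,\dots,B_d$. Flow (i,j) sends a fraction $\theta_{ij}$ through $A_i$ and the rest through $B_j$.

The network has $m=2(b+1)$ cells. In each cell one *line*, meaning a row or a column, is active. In the constructions below, the endpoints of an active flow see only that flow. Hence, for a given scheme, $\theta_{ij}$ is determined by the message.

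Fix a message. Give row i the weight $\sum_j\theta_{ij}$ and column j the weight $\sum_i(1-\theta_{ij})$. The 2d weights of a cell have mean $d/2$ and are at most d. So at least a third of them are at least $d/4$; call those lines *bad*.

Choose the active lines independently and uniformly. They are all good for the fixed message with probability at most $(2/3)^m$. Since
$$2^b(2/3)^{2(b+1)}<1,$$
some choice of active lines includes a bad line for every one of the $2^b$ messages.

### A. Reciprocal Links

*Proof of Theorem 6:* Let $d=\lfloor\sqrt{n/(4m)}\rfloor$, which we may assume is positive. The resources are relay nodes. Flow (i,j) has its own source and destination, and both are linked to $A_i$ and $B_j$. A cell has $2d^2+2d\le4d^2$ nodes. To make the network connected, add a path through one destination of each cell and all the spare nodes.

Active flows have rate 1/2. An active row is feasible: send flow (i,j) through $B_j$, and alternate between first and second hops. An active column is feasible in the same way.

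Let $\theta_{ij}$ be the probability that the first hop goes to $A_i$. A relay must receive and then transmit everything it carries. The relay of a bad line therefore needs at least $d/4$ units of time per slot, and the loss is at least $d/4$.

In these instances a report takes at most 2n values. So T reports amount to at most $\lceil T\log_2(2n+1)\rceil$ bits. As a loss is never below 1, the second statement follows. ■

### B. Time-varying Channels

*Proof of Theorem 7(b):* Use the same network with $d=\lfloor\Delta/2\rfloor$. Its degrees are at most Δ. Give active flows the rate $\mu_1/2$, which is feasible as before. The links at the relay of a bad line carry a total of at least $\mu_1d/4$. In $\overline\Pi$, the links at one node carry a total of at most $\mu_\Delta$. ■

### C. One-Way Links

*Proof of the lower bounds in Theorem 9:* Let d be the largest odd integer with $3dm\le n$. If there is no positive such d, the claim is trivial. A cell has nodes $u_a,u'_a,t_a$ for $a\in\mathbb Z_d$, and links $u_a\to u'_a$, $u_a\to t_c$ and $u'_a\to t_c$ for all a and c. Spare nodes are attached by links that point to them.

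Flow (i,j) goes from $u_{i+j}$ to $t_{i-j}$. Since d is odd, distinct flows have distinct pairs of endpoints, and each flow has exactly two paths. The resources are frequency channels. The link $u_{i+j}\to t_{i-j}$ uses channel $A_i$, the link $u'_{i+j}\to t_{i-j}$ uses channel $B_j$, and every other link has a channel of its own. Two links conflict if they share a node or a channel.

The flows of a line have distinct sources and distinct destinations. At rate 1/2, a row is feasible on the two-hop paths, and a column is feasible on the direct links. The channel of a bad line needs at least $d/8$ units of time per slot, and $d=\Omega(n/(b+1))$. A report again amounts to $O(\log n)$ bits. ■

## VIII. Conclusions

We have determined, up to logarithmic factors, the worst-case value of traffic information to the routing layer when scheduling is ideal and endpoints know their own traffic. With T reports the loss is $\sqrt{n/T}$ for reciprocal links and $n/T$ for one-way links. Among networks with reciprocal links, primary interference is already the worst case, and no interference or fading model changes the exponent.

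Three questions remain. First, we do not know whether the square-root law holds in bits for general rate regions when nodes have many flows. Second, the logarithmic gap between Theorems 4 and 6 is open. Third, our schemes take the traffic as given and use the channel statistics. It would be useful to learn both while the network runs, as the joint design does.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, On-line routing of virtual circuits with applications to load balancing and machine scheduling, *J. ACM*, 44(3), 1997.

[2] Y. Azar, E. Cohen, A. Fiat, H. Kaplan and H. Räcke, Optimal oblivious routing in polynomial time, *Proc. ACM STOC*, 2003.

[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[4] L. Breiman, Bagging predictors, *Machine Learning*, 24(2), 1996.

[5] N. Cesa-Bianchi, A. Conconi and C. Gentile, On the generalization ability of on-line learning algorithms, *IEEE Trans. Information Theory*, 50(9), 2004.

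[6] L. Chen, S. H. Low, M. Chiang and J. C. Doyle, Cross-layer congestion control, routing and scheduling design in ad hoc wireless networks, *Proc. IEEE Infocom*, 2006.

[7] M. Chiang, S. H. Low, A. R. Calderbank and J. C. Doyle, Layering as optimization decomposition, *Proceedings of the IEEE*, 95(1), 2007.

[8] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth and Z. S. Wu, Coordination complexity: Small information coordinating large populations, *Proc. ITCS*, 2016.

[9] N. Devanur, K. Jain, B. Sivan and C. Wilkens, Near optimal online algorithms and fast approximation algorithms for resource allocation problems, *Proc. ACM EC*, 2011.

[10] A. Ene, G. Miller, J. Pachocki and A. Sidford, Routing under balance, *Proc. ACM STOC*, 2016.

[11] M. Englert and H. Räcke, Oblivious routing for the $L_p$-norm, *Proc. IEEE FOCS*, 2009.

[12] M. T. Hajiaghayi, R. D. Kleinberg, H. Räcke and T. Leighton, Oblivious routing on node-capacitated and directed graphs, *ACM Trans. Algorithms*, 3(4), 2007.

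[13] Z. Huang, B. Radunović, M. Vojnović and Q. Zhang, Communication complexity of approximate matching in distributed graphs, *Proc. STACS*, 2015.

[14] V. Kawadia and P. R. Kumar, A cautionary perspective on cross-layer design, *IEEE Wireless Communications*, 12(1), 2005.

[15] X. Lin and N. B. Shroff, The impact of imperfect scheduling on cross-layer congestion control in wireless networks, *IEEE/ACM Trans. Networking*, 14(2), 2006.

[16] M. Neely, E. Modiano and C. Rohrs, Dynamic power allocation and routing for time-varying wireless networks, *IEEE J. Sel. Areas Comm.*, 23(1), 2005.

[17] G. Pisier, Sur les espaces de Banach K-convexes, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.

[18] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks, *Proc. ACM STOC*, 2008.

[19] L. Tassiulas and A. Ephremides, Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks, *IEEE Trans. Automatic Control*, 37(12), 1992.

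[20] M. Thorup and U. Zwick, Approximate distance oracles, *J. ACM*, 52(1), 2005.

[21] L. G. Valiant and G. J. Brebner, Universal schemes for parallel communication, *Proc. ACM STOC*, 1981.

[22] G. Zuzic, B. Haeupler and A. Roeyskoe, Sparse semi-oblivious routing: Few random paths suffice, arXiv:2301.06647, 2023.

## Appendix: Proofs for Theorems 2, 3 and 8

Put $k=\lceil\log_2n\rceil+1$. The first lemma is the construction of [20], included for completeness.

*Lemma 10:* For every pseudometric δ on N there are sets $H(u)\subseteq N$ with $\sum_u|H(u)|\le2kn$, such that each pair s, t has a node $w\in H(s)\cap H(t)$ with
$$\delta(s,w)+\delta(w,t)\le2k\,\delta(s,t).$$

*Proof:* Fix a node o and let $N_0=N$. For $i\le k-2$, form $N_{i+1}$ from o and an independent half-probability sample of the other nodes of $N_i$. Each node u orders N by distance from u, with fixed tie-breaking.

For $i\le k-2$, put into H(u) the nodes of $N_i$ in this order, up to and including the first one that lies in $N_{i+1}$. Put all of $N_{k-1}$ into H(u) as well. Each of these k contributions has expected size at most 2, so some outcome satisfies the size bound.

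Let $u_0,u_1,\dots$ alternate between s and t. Let $w_i$ be the first node of $N_i$ in the order of $u_i$. Then $w_i\in H(u_i)$ and $\delta(u_0,w_0)=0$. Suppose that $\delta(u_i,w_i)\le i\delta(s,t)$ and $w_i\notin H(u_{i+1})$. Then $i<k-1$, and $w_{i+1}$ precedes $w_i$ in the order of $u_{i+1}$. Hence
$$\delta(u_{i+1},w_{i+1})\le\delta(u_{i+1},w_i)\le(i+1)\delta(s,t).$$
So for some $i\le k-1$ the node $w_i$ lies in both sets, and its distances to s and t sum to at most $(2i+1)\delta(s,t)$. ■

A *plan* assigns a hub $w(s,t)\in N$ to each ordered pair (s,t). The *pipes* of that pair are $(s,w(s,t))$ and $(t,w(s,t))$, and different pairs may share a pipe. To each pipe (u,w) the plan assigns a path between u and w, which is empty if u = w, and a reservation $r(u,w)>0$.

Write $x(u,w)$ for the total rate of the pairs that use the pipe (u,w). The *reserved load* g of the plan is obtained by sending $r(u,w)$ along the path of each pipe. The *usage* of the plan is the linear function
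$$\Phi(x)=\sum_{(u,w)}\frac{x(u,w)}{r(u,w)}.$$

*Lemma 11:* For every network with reciprocal links, there are finitely many plans j and probabilities $\pi_j$ such that
$$\Big\|\sum_j\pi_jg_j\Big\|\le7k,\qquad\sum_j\pi_j\Phi_j(x)\le7kn\quad\text{for all }x\in\Lambda.\tag{4}$$

*Proof:* Fix $x^\circ\in\Lambda$ with all entries positive. Given $(x,y)\in\Lambda\times Y$, let δ be the shortest-path distance for the link lengths y. It is symmetric by reciprocity. The vector $x'=(x+x^\circ)/2$ has a routing with load $f\in\Pi$, so
$$\sum_{s,t}x'_{st}\delta(s,t)\le y\cdot f\le1.$$
Take the hubs from Lemma 10, shortest paths for the pipes, and $r(u,w)=x'(u,w)$. Then
$$y\cdot g=\sum_{s,t}x'_{st}\big(\delta(s,w(s,t))+\delta(w(s,t),t)\big)\le2k.$$
There are at most 2kn pipes and $x\le2x'$, so $\Phi(x)\le4kn$.

Thus for every (x,y), some plan has $V(x,y):=y\cdot g+\Phi(x)/n\le6k$. The open sets $\{V<7k\}$ cover the compact set $\Lambda\times Y$, so finitely many plans suffice to cover it. Each $V_j$ is linear in (x,y), and $\Lambda\times Y$ is convex. The minimax theorem gives probabilities π with $\sum_j\pi_jV_j\le7k$ on all of $\Lambda\times Y$. Both terms of V are nonnegative, so (4) follows from (1). ■

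**(Theorem 2)** *Proof:* Take the plans of Lemma 11 and put $\rho=28kn/K$. Say that u *overflows* plan j if some pipe (u,w) of that plan has $x(u,w)>\rho\,r(u,w)$. Mark u if the plans that it overflows have total probability greater than 1/4. This depends only on the local traffic of u.

At most $\Phi_j(x)/\rho$ nodes overflow plan j. By (4), the number of marked nodes is at most $4\cdot7kn/\rho=K$.

If s and t are unmarked, the plans that neither overflows have total probability at least 1/2. Split the flow among these plans in proportion to $\pi_j$, so that plan j receives a share of at most $2\pi_j$. Send that share along its two pipes, erasing any loops.

Under plan j, a pipe that is used belongs to a node that does not overflow the plan. It therefore carries at most $2\pi_j\rho\,r(u,w)$. The total load is at most $2\rho\sum_j\pi_jg_j$, whose norm is at most $14k\rho=392k^2n/K$. ■

**(Theorem 3)** *Proof:* Rescale the coordinates so that every coordinate vector has norm 1. Then $\|f\|_\infty\le\|f\|\le\|f\|_1$, and (2) gives $X_u(S)\in[0,1]^L$. Let $\xi_i$ be the indicator of $i\in R$.

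*Step 1: An interpolation.* Fix R. For $\theta\in[0,1]$, let $S_\theta$ contain each $i\in M$ independently with probability
$$s_i(\theta)=(1-\theta)\frac{\xi_i}2+\theta\frac p2.$$
Taking expectations over $S_\theta$ only, define the vector-valued polynomials
$$P_u(\theta)=E\,X_u(S_\theta\cup\{u\}),\qquad P(\theta)=\sum_{u\notin R}P_u(\theta).$$
The set $S_0$ is a uniform subset of R, so $P(0)=\sum_{u\notin R}v_u$.

A node $u\notin R$ belongs to $S_\theta$ with probability $\theta p/2$, independently of the other nodes. Therefore
$$\frac{\theta p}2P(\theta)=E\sum_{u\in S_\theta\setminus R}X_u(S_\theta).$$
By (2), monotonicity and convexity of the norm,
$$\|\theta P(\theta)\|\le2/p\qquad(0\le\theta\le1).\tag{5}$$

*Step 2: P is close to a polynomial of low degree.* Fix $u\in M$ and $l\in L$. Let $\phi(s)$ be the expectation of $X_u(S\cup\{u\})_l$ when S contains each $i\ne u$ independently with probability $s_i$. This function is multilinear, so
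$$\phi(s)=\sum_{J\subseteq M\setminus\{u\}}c_J\prod_{i\in J}(s_i-p/2),$$
with coefficients that do not depend on R.

Substitute independent Bernoulli variables of mean p/2 for the $s_i$. The products are then orthogonal, and $|\phi|\le1$. This gives
$$\sum_Jc_J^2\,\beta^{|J|}\le1,\qquad\beta=\frac p2\Big(1-\frac p2\Big).\tag{6}$$
Since $s_i(\theta)-p/2=(1-\theta)(\xi_i-p)/2$, we have
$$P_u(\theta)_l=\sum_{d\ge0}a_{u,l,d}(1-\theta)^d,\qquad a_{u,l,d}=2^{-d}\sum_{|J|=d}c_J\prod_{i\in J}(\xi_i-p).$$

Now take expectations over R. The products are again orthogonal, and $p(1-p)\le2\beta$. By (6),
$$E\,a_{u,l,d}^2=4^{-d}\sum_{|J|=d}c_J^2\,(p(1-p))^d\le2^{-d}.$$
Let $\varepsilon=\sum_{u\in M}\sum_{l\in L}\sum_{d>D}|a_{u,l,d}|$. Then
$$E\,\varepsilon\le|M||L|\sum_{d>D}2^{-d/2}\le3|M||L|\,2^{-D/2}\le1.$$
Let Q be obtained from P by deleting the terms with $d>D$. It has degree at most D, and $\|P(\theta)-Q(\theta)\|\le\varepsilon$ on [0,1].

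*Step 3: Extrapolation to θ = 0.* A. A. Markov's inequality [3] states that a real polynomial ψ of degree at most D + 1 satisfies
$$|\psi'(0)|\le2(D+1)^2\max_{[0,1]}|\psi|.$$
For fixed R, choose a linear functional ℓ of dual norm 1 with $\ell(Q(0))=\|Q(0)\|$, and take $\psi(\theta)=\theta\,\ell(Q(\theta))$. Then $\psi'(0)=\|Q(0)\|$, and $|\psi|\le2/p+\varepsilon$ on [0,1] by (5). Hence
$$\|P(0)\|\le2(D+1)^2(2/p+\varepsilon)+\varepsilon.$$
The nodes of R contribute a vector of norm at most 1, by (2). Taking expectations,
$$E\Big\|\sum_{u\in M}v_u\Big\|\le2(D+1)^2(2/p+1)+2\le\frac{8(D+1)^2}p.\qquad■$$

**(Theorem 8)** *Proof:* Scale the link rates to lie in $[1/\chi,1]$, and let
$$\Pi_1=\Big\{f\ge0:\ \sum_{l\ni v}f_l\le1\text{ for all }v\in N\Big\}.$$
Then $\Pi\subseteq\Pi_1$. If $f\in\Pi_1/(2\chi)$, any link and its adjacent links together need at most one unit of time, so time can be allotted to the links greedily. Thus $\Pi_1/(2\chi)\subseteq\Pi$. At the cost of a factor 2χ we may therefore work with $\Pi_1$.

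Take the plans of Lemma 11 for $\Pi_1$ and a parameter $\rho>0$. Call a pipe *wide* if $\rho\,r(u,w)\ge1$. If both pipes of (s,t) in plan j are wide, send a share $\pi_j$ of that flow along them, erasing any loops. The traffic at a node is at most 1, so these shares produce a load of at most $\rho\sum_j\pi_jg_j$. Its norm is at most $7k\rho$.

Let $\eta_{st}$ be the remaining share, which does not depend on x. A pipe that is not wide satisfies $x(u,w)\le x(u,w)/(\rho\,r(u,w))$. So (4) gives
$$W:=2\sum_{s,t}\eta_{st}x_{st}\le14kn/\rho.$$

Let $T=\lfloor b/(2\log_2n)\rfloor$. If T = 0, send the remaining shares on arbitrary fixed paths. This adds at most W to the norm, and $\rho=\sqrt n$ proves the claim. Assume from now on that $T\ge1$.

The message is a list of T pairs, and it determines a table as follows. For a path P, let $z_P(v)\in[0,1]$ be half the number of its links at node v. Start from $G_0=0\in\mathbb R^N$. For $\tau=1,\dots,T$, set node prices $y_\tau(v)$ proportional to $2^{G_{\tau-1}(v)}$ and summing to 1. Let $P_\tau(s,t)$ be a path from s to t that minimizes $y_\tau\cdot z_P$, with fixed tie-breaking. Let $z_\tau$ be the vector of this path for the τ-th listed pair, and put $G_\tau=G_{\tau-1}+z_\tau$. The table splits the remaining share of every pair equally among $P_1(s,t),\dots,P_T(s,t)$.

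We show that each x has a good list. If W = 0, any list will do. Otherwise draw the pairs independently with probabilities $2\eta_{st}x_{st}/W$. Write $E_\tau$ for expectation given the first $\tau-1$ draws, and put $C=\sum_\tau E_\tau z_\tau$. The remaining shares put a load of exactly $(W/T)\,C(v)$ on node v.

Comparing $P_\tau$ with a feasible routing of x gives $E_\tau[y_\tau\cdot z_\tau]\le1/W$. Since $2^z\le1+z$ on [0,1],
$$E\sum_v2^{G_T(v)}\le n\,e^{T/W}.$$
Since $2^{-z}\le1-z/2$ on [0,1], we also have $E_\tau2^{-z_\tau(v)}\le\exp(-E_\tau z_\tau(v)/2)$. Hence
$$E\big[2^{-G_T(v)}e^{C(v)/2}\big]\le1.$$
Two applications of the Cauchy–Schwarz inequality now give
$$E\sum_ve^{C(v)/4}\le\sum_v\big(E\,2^{G_T(v)}\big)^{1/2}\le n\,e^{T/(2W)}.$$

Some list therefore has $\max_vC(v)\le4\ln n+2T/W$. With this list, the norm of the total load is at most
$$7k\rho+2+\frac{56\,kn\ln n}{\rho T}.$$
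Take $\rho=\sqrt{n\ln n/T}$. Since $T\ge b/(4\log_2n)$, the bound is $O(\sqrt{n/b}\,\log^2n)$. ■
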